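# Sharp convergence rates for a semi-supervised greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy kernel regression with $n$ labeled examples, $m$ unlabeled examples and at most $T$ terms. An orthogonal greedy algorithm with a ridge refit is shown to satisfy an error bound that is explicit in all three quantities and has no logarithmic factor in any of them. For general $C^s$ kernels we prove a matching lower bound for all $n,m,T$. For Mercer kernels the same algorithm converges faster, and we prove its optimality in a stated range of parameters. These results sharpen and correct the main theorem of Chen, Zhou, Tang, Li, and Pan (2013). They also determine how many unlabeled examples and greedy steps the minimax rate requires.

*Keywords:* Semi-supervised learning; Greedy algorithm; Data-dependent hypothesis space; Sparsity; Minimax rate

## 1. Introduction

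A kernel method for semi-supervised regression returns an expansion $\sum_i\alpha_iK(x_i,\cdot)$ over $n$ labeled and $m$ unlabeled inputs in $\mathbb R^d$. When $m$ is large, only a few terms can be kept. Chen et al. (2013) proposed to select them with the orthogonal greedy algorithm. For a $C^s$ kernel and a target with approximation exponent $q$, their Theorem 1 states the rate $n^{-\gamma_0}$ after at least $n$ steps, where

$$\gamma_0=\min\Big\{\frac2{2+p_0},\frac q{2-q}\Big\},\qquad p_0=\begin{cases}2d/(d+2s),&s\le1,\\2d/(d+2),&1<s\le1+d/2,\\d/s,&s>1+d/2.\end{cases}\tag{1.1}$$

Two questions remain.

- **Optimality.** The bound does not involve $m$, does not cover fewer than $n$ steps, and comes with no lower bound.
- **Validity.** Its proof applies a greedy approximation bound to a function whose centers need not lie in the dictionary, and it presumes that the stopping test is eventually met. We shall see that (1.1) cannot hold in the stated generality.

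Related work provides parts of an answer. For general dictionaries, greedy learning attains $n^{-1/2}$ up to logarithms (Barron, Cohen, Dahmen, & DeVore, 2008; Xu, Lin, Zeng, Liu, & Xu, 2016). Siegel and Xu (2024) obtained the entropy exponent $2d/(d+2s)$ for smoothly parameterized dictionaries. Siegel and Xu (2022), Li and Siegel (2024) and Li and Zhang (2026) bounded the error of greedy approximation by entropy numbers. Their bounds are deterministic and do not control the fitted coefficients. Berná, Falcó, and Mondéjar (2026) control the coefficients by constraining the refit. For penalized estimators, Shi, Huang, Feng, and Suykens (2019) improved the $\ell_1$ learning rates of Shi, Feng, and Zhou (2011), and Li, Liu, and Shi (2026) gave rates for shallow networks that are minimax up to logarithms. To our knowledge, the joint dependence on $n,m,T$ has not been determined.

Our contributions are as follows.

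- We keep greedy selection by correlation, refit by ridge regression, and tune by validation. Given enough centers, the rate is $n^{-\gamma}$, where
$$\gamma=\frac{\theta\beta}{1+\theta\beta},\qquad\theta=\frac q{2-q},\qquad\beta=\begin{cases}1+2s/d&\text{for general kernels},\\2+2s/d&\text{for Mercer kernels}.\end{cases}\tag{1.2}$$
This rate is minimax optimal and needs only $n^{1/(1+\theta\beta)}$ terms.
- We bound the error for every $n,m,T$. The algorithm does not need to know $s$, $q$, or whether $K$ is a Mercer kernel. No positive lower bound on $K$ is assumed.
- We prove lower bounds showing when unlabeled data improve the rate by a power of $n$.

Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 discusses what remains open.

## 2. The semi-supervised greedy algorithm with ridge refit

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\rho$ be a distribution on $\mathcal X\times[-M,M]$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We observe independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$ and $\mathbf x=\{x_{n+j}\}_{j=1}^m$ from $\rho_{\mathcal X}$, where $n\ge2$. Put $N=n+m$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies
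$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,$$
where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathcal X})$. For a block $S$ of labeled examples, write
$$\langle f,g\rangle_S=\frac1{|S|}\sum_{i\in S}f(x_i)g(x_i),\qquad\mathcal E_S(f)=\|y-f\|_S^2.$$

The kernel $K:\mathcal X\times\mathcal X\to\mathbb R$ is continuous, and $K_u=K(u,\cdot)$ is the atom with center $u$. If $K$ is symmetric and positive semi-definite, it is a Mercer kernel, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. We denote truncation to $[-M,M]$ by $\pi$.

**Table 2.1.** The algorithm.

> **Input:** $\mathbf z$, $\mathbf x$, $K$ and an integer $T\ge1$.
>
> **Step 1. Splitting.** Use $n_1=\lceil n/2\rceil$ labeled examples for training and the others for validation. Let $U$ consist of the training inputs and $\mathbf x$. For each power of two $B$ with $1\le B\le n_1$, form $B$ disjoint training blocks of size $\lfloor n_1/B\rfloor$.
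>
> **Step 2. Computation.** For each block $S$ and each $\lambda=2^{-j}$ with integer $0\le j\le(\log_2n)^2$, set $f_0=0$. For $k=1,\dots,T$, compute
> $$u_k\in\arg\max_{u\in U}|\langle y-f_{k-1},K_u\rangle_S|,$$
> $$\alpha^{(k)}=\arg\min_{\alpha\in\mathbb R^k}\Big\{\mathcal E_S\Big(\sum_{i\le k}\alpha_iK_{u_i}\Big)+T\lambda|\alpha|_2^2\Big\},\qquad f_k=\sum_{i\le k}\alpha_i^{(k)}K_{u_i}.$$
> Put $f_{S,\lambda}=f_T$.
>
> **Output:** the function $\hat f$ with least validation error among all $\pi(f_{S,\lambda})$.

A center may be selected more than once, and each copy has its own coefficient. Repetition weakens the penalty on that center, which lets the ridge penalty act as a squared $\ell_1$ penalty. The blocks serve only to obtain high confidence, by the repetition-and-validation device of Haussler, Kearns, Littlestone, and Warmuth (1991).

## 3. Main result

Let $\mathcal H_1$ be the space of functions $f=\sum_ja_jK_{u_j}$ with $u_j\in\mathcal X$ and $a\in\ell_1$. Its norm $\|f\|_{\mathcal H_1}$ is the infimum of $|a|_1$ over all such representations. Chen et al. (2013) normalize the atoms, which gives an equivalent norm under their assumption $0<k_0\le K\le k_1$.

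**Definition 1.** The target has *approximation exponent* $q\in(0,1]$ if
$$D(\lambda):=\inf_{f\in\mathcal H_1}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_{\mathcal H_1}\}\le c_q\lambda^q\qquad\text{for all }\lambda>0.$$

**Definition 2.** Let $s>0$ and let $\ell$ be the largest integer less than $s$. We call $K$ a *$C^s$ kernel* if each function $u\mapsto K(u,x)$ has an extension to $\mathbb R^d$ whose derivatives of order at most $\ell$ are bounded by $c_s$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $c_s$.

Chen et al. (2013) print a Hölder condition in the second variable, but the covering estimate they take from Shi et al. (2011) concerns kernels that are $C^s$ in both. We need smoothness only in the center.

**Definition 3.** For $d\le\tau<\infty$, *condition $L_\tau$* means that for all $u\in\mathcal X$ and $0<r\le1$,
$$\rho_{\mathcal X}(B(u,r))\ge c_\tau r^\tau\qquad\text{and, if }s>1,\qquad\operatorname{vol}(\mathcal X\cap B(u,r))\ge c_\tau r^d.$$
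Condition $L_\infty$ imposes nothing, and we then read $s/\tau$ as $0$.

Conditions of this kind appear in Xiao and Zhou (2010) and Shi et al. (2011). The volume requirement is weaker than the interior cone condition.

We treat the *general case* and the *Mercer case* together, with $\theta,\beta,\gamma$ as in (1.2). For $\eta\ge0$ define
$$\Phi(\eta)=\min_{k=1,\dots,T}\Big\{\frac kn+A(k,\eta)^\theta\Big\},\qquad A(k,\eta)=\begin{cases}k^{-\beta}+\eta^2&\text{(general)},\\k^{-\beta}+\eta k^{-\beta/2}&\text{(Mercer)}.\end{cases}$$
Balancing terms gives $\Phi(0)\asymp n^{-\gamma}+T^{-\theta\beta}$ and
$$\Phi(N^{-s/\tau})\asymp n^{-\gamma}+T^{-\theta\beta}+\begin{cases}N^{-2s\theta/\tau}&\text{(general)},\\(N^{-s/\tau}n^{-\beta/2})^{\frac{2\theta}{2+\theta\beta}}+(N^{-s/\tau}T^{-\beta/2})^\theta&\text{(Mercer)}.\end{cases}\tag{3.1}$$

Throughout, $C$ and $c$ are positive constants depending only on $d,s,c_s,q,c_q,\tau,c_\tau,M$ and the diameter of $\mathcal X$.

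**Theorem 1.** *Let $K$ be a $C^s$ kernel and let $f_\rho$ have approximation exponent $q$. Let $0<\delta<1$ and $t=\log(4/\delta)$.*

*(a) Under $L_\tau$, with confidence $1-\delta$,*
$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le Ct\,\Phi\big((t/N)^{s/\tau}\big).$$
*Moreover, $\mathbb E[\mathcal E(\hat f)-\mathcal E(f_\rho)]\le C\Phi(N^{-s/\tau})$.*

*(b) For each $m\ge1$ there is a set of at most $m$ points, depending only on $\mathcal X,s,m$, with the following property. If it replaces $\mathbf x$ in Table 2.1, then for every marginal $\rho_{\mathcal X}$, with confidence $1-\delta$,*
$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le Ct\,\Phi(m^{-s/d}).$$

A *$T$-term estimator* returns $g$ or $\pi(g)$, where $g=\sum_{i=1}^N\alpha_iK_{x_i}$ has at most $T$ nonzero coefficients, of any size. It is *Gram-based* if $\alpha$ depends on $K$ only through the matrix $(K(x_i,x_j))_{i,j\le N}$. Both Table 2.1 and the algorithm of Chen et al. (2013) are Gram-based.

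**Theorem 2.** *Let $\mathcal X=[0,1]^d$, and fix $s,q,\tau,M$. There are constants $c_s,c_\tau,c>0$ for which the following holds for all $n,m,T$. Consider the pairs $(K,\rho)$ that satisfy the hypotheses of Theorem 1(a) with $c_q=1$ and $1\le K\le3$, where $K$ is a Mercer kernel in the Mercer case. Let $\mathcal R$ be the supremum over these pairs of an estimator's expected excess risk.*

*(a) In both cases, every estimator has $\mathcal R\ge cn^{-\gamma}$, and every $T$-term estimator has $\mathcal R\ge c\Phi(0)$.*

*(b) In the general case, every $T$-term estimator has $\mathcal R\ge c\Phi(N^{-s/\tau})$.*

*(c) In the Mercer case, every Gram-based $T$-term estimator has $\mathcal R\ge c\Phi(N^{-s/\tau})$, provided that*
$$\frac s\tau\ge\frac sd-1,\qquad\text{and either}\quad\tau=\infty\quad\text{or}\quad\frac s\tau\ge(1-q)\Big(1+\frac sd\Big).\tag{3.2}$$

*In (a) and (b) the estimator may know $K$ and $\rho_{\mathcal X}$. The kernels used in the proof have bounded $C^s$ norm in both variables jointly.*

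Condition (3.2) holds, for example, when $q=1$ and either $\tau=d$ or $s\le d$.

For finite $\tau$, Theorem 1(a) gives the minimax rate $n^{-\gamma}$ once
$$T\gtrsim n^{\frac1{1+\theta\beta}}\qquad\text{and}\qquad n+m\gtrsim n^{\frac{\beta\tau}{2s(1+\theta\beta)}}.\tag{3.3}$$
By (3.1), both requirements are necessary in the settings of Theorem 2(b) and (c). With the fixed centers of Theorem 1(b), the second requirement becomes $m\gtrsim n^{\beta d/(2s(1+\theta\beta))}$. The bound $C\log(4/\delta)n^{-\gamma}$ then holds with no condition on $\rho_{\mathcal X}$.

To compare with (1.1), observe that $\gamma>\gamma_0$ exactly when $\theta\beta<\beta-1$ or $\theta\beta>2/p_0$.

- For all Mercer kernels, and for general kernels with $s\ge1+d/2$, we have $2/p_0\le\beta-1$. Hence $\gamma\ge\gamma_0$ for every $q$, with strict inequality except for at most one value of $q$.
- For the remaining kernels, $\gamma<\gamma_0$ in the range $\beta-1<\theta\beta<2/p_0$. There Theorem 2(a) shows that no estimator attains (1.1) uniformly over the class.

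As an example, take a Lipschitz Mercer kernel with $d=\tau=4$ and $q=1$. Then (1.1) gives $n^{-3/5}$ after at least $n$ steps. Theorem 1 gives $n^{-2/3}$ with $n^{1/3}$ terms and no unlabeled data. With $m\asymp n^{10/7}$, it gives $n^{-5/7}$ with $n^{2/7}$ terms. By Theorem 2(c), no Gram-based estimator improves either rate.

## 4. Error analysis

Let $\Pi$ be the space of polynomials of degree at most $\ell$, and let $\kappa=\dim\Pi$. For a finitely supported signed measure $\nu$ on $\mathcal X$, write $K[\nu]=\int K_u\,d\nu(u)$, and let $|\nu|$ be its total variation. If $\nu$ annihilates $\Pi$ and its support has diameter at most $r$, Taylor's formula gives
$$\|K[\nu]\|_\infty\le C|\nu|r^s.\tag{4.1}$$
For a Mercer kernel and $f=\sum a_jK_{u_j}$ we have $\|f\|_K^2=\sum a_jf(u_j)$. Therefore
$$\|f\|_K^2\le\|f\|_{\mathcal H_1}\|f\|_\infty.\tag{4.2}$$

### 4.1. Estimate of the sample error

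**Lemma 1.** *For each integer $j\ge0$ there is a set $V_j\subset\mathcal X$ with $|V_j|\le C2^{jd}$ such that every $u\in\mathcal X$ admits a measure $\nu_{j,u}$ on $V_j$ with*
$$|\nu_{j,u}|\le\kappa,\qquad\|K_u-K[\nu_{j,u}]\|_\infty\le C2^{-js}.$$

**Proof.** Consider a half-open dyadic cube $Q$ of side $2^{-j}$ that meets $\mathcal X$. Take a basis $(P_a)$ of the restriction of $\Pi$ to $\overline Q\cap\mathcal X$. Choose equally many nodes $v_b$ in this set maximizing $|\det(P_a(v_b))|$. By Cramer's rule, each $u\in Q\cap\mathcal X$ has weights $|w_b|\le1$ with $P(u)=\sum_bw_bP(v_b)$ for all $P\in\Pi$. Let $\nu_{j,u}=\sum_bw_b\delta_{v_b}$, let $V_j$ be the union of all nodes, and apply (4.1). □

Let $\mathcal B_1$ be the unit ball of $\mathcal H_1$ and put $p=2/\beta<2$. The general case of the next lemma is a version, uniform in the measure, of the bound of Siegel and Xu (2024). The Mercer case combines it with an eigenvalue estimate of the type in Kühn (1987).

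**Lemma 2.** *For every finitely supported probability measure $\omega$ on $\mathcal X$ and every $\epsilon>0$, the covering numbers satisfy*
$$\log\mathcal N(\mathcal B_1,\epsilon,L^2(\omega))\le C\epsilon^{-p}.$$

**Proof.** We work either in $L^2(\omega)$ with $s'=s$ or, for Mercer kernels, in $\mathcal H_K$ with $s'=s/2$. We first show that in this space
$$\log\mathcal N(\mathcal B_1,\epsilon)\le C\epsilon^{-2d/(d+2s')}.\tag{4.3}$$

For a cube $Q$ of level $j\ge1$, consider the measures that annihilate $\Pi$ and are supported on the nodes of $Q$ and its parent. They form a space of dimension at most $2\kappa$, which contains $\nu_{j,u}-\nu_{j-1,u}$ for every $u\in Q\cap\mathcal X$. By Auerbach's lemma it has a basis of norm-one measures whose coordinate functionals have norm one. Apply (4.1) and (4.2) to these bases, and telescope in $j$ using Lemma 1. This gives
$$\mathcal B_1\subset\sum_{j\ge0}\operatorname{aco}(\mathcal A_j),$$
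where $\operatorname{aco}$ denotes the absolutely convex hull, and $\mathcal A_j$ consists of at most $N_j=\lceil C2^{jd}\rceil$ vectors of norm at most $b_j=C2^{-js'}$.

Every point of $\operatorname{aco}(\mathcal A_j)$ is within $b_j/\sqrt k$ of an average of $k$ elements of $\pm\mathcal A_j\cup\{0\}$, by Maurey's sampling argument (Pisier, 1981). Thus $\binom{2N_j+k}{k}$ balls of that radius cover it. Fix an integer $J\ge0$ and put $\epsilon_J=2^{-J(s'+d/2)}$.

For $j\le J$, take $k=N_j$, which gives at most $8^{N_j}$ balls in dimension at most $N_j$. Cover each by $(3/\zeta_j)^{N_j}$ balls smaller by the factor $\zeta_j=2^{-(J-j)(s'+d/2+1)}$. The resulting cover has radius at most $C\epsilon_J2^{-(J-j)}$ and log-cardinality at most $C2^{jd}(1+J-j)$.

For $j>J$, take $k=\lfloor2^{Jd-(j-J)s'}\rfloor$, using the single ball of radius $b_j$ if $k=0$. In either case the radius is at most $C\epsilon_J2^{-(j-J)s'/2}$. The log-cardinality is at most $C2^{Jd}2^{-(j-J)s'}(j-J)$.

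Summing over $j$ gives radius $C\epsilon_J$ and log-cardinality $C2^{Jd}$. Since one ball suffices for $\epsilon\ge C$, this proves (4.3) and the general case.

In the Mercer case, let $\sigma_i$ be the singular values of the natural map $\iota:\mathcal H_K\to L^2(\omega)$. Let $P_j$ project $\mathcal H_K$ orthogonally onto the span of $\{K_v:v\in V_j\}$. By Lemma 1 and (4.2),
$$\sum_{i>|V_j|}\sigma_i^2\le\|\iota(I-P_j)\|_{\rm HS}^2=\int\|(I-P_j)K_x\|_K^2\,d\omega(x)\le C2^{-js}.$$
Together with $\sum_i\sigma_i^2\le c_s$, this gives $\sigma_i\le Ci^{-(d+s)/(2d)}$. Carl's (1981) inequality states that the entropy numbers $e_i$ of $\iota$ satisfy $\sup_ii^ae_i\le C_a\sup_ii^a\sigma_i$ for all $a>0$. So the unit ball of $\mathcal H_K$ has log-covering number at most $C\epsilon^{-2d/(d+s)}$ in $L^2(\omega)$.

Now cover $\mathcal B_1$ by $\mathcal H_K$-balls of radius $\sqrt\epsilon$, using (4.3), and cover each of these by $L^2(\omega)$-balls of radius $\epsilon$. The total log-cardinality is at most $C\epsilon^{-d/(d+s)}=C\epsilon^{-p}$. □

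We use the following case of the concentration inequality of Wu, Ying, and Zhou (2007).

**Lemma 3.** *Suppose that every $g\in\mathcal F$ satisfies $\|g\|_\infty\le b$ and $\mathbb Eg^2\le b\,\mathbb Eg$. Suppose also that all empirical $L^2$ log-covering numbers of $\mathcal F$ are at most $a\epsilon^{-p}$, where $0<p<2$. For an i.i.d. sample $S$ with empirical mean $\mathbb E_S$, with probability at least $1-e^{-v}$,*
$$\mathbb Eg\le2\mathbb E_Sg+C_{p,b}\big\{(a/|S|)^{2/(2+p)}+v/|S|\big\}\qquad\text{for all }g\in\mathcal F.$$

**Proposition 1.** *Fix a block $S$ and $0<\lambda\le1$. With probability at least $0.9$, every $f\in\mathcal H_1$ satisfies*
$$\mathcal E(\pi(f))-\mathcal E(f_\rho)\le2\big\{\mathcal E_S(f)-\mathcal E_S(f_\rho)+\lambda\|f\|_{\mathcal H_1}^2\big\}+\frac{C\lambda^{-1/\beta}}{|S|}.$$

**Proof.** The functions $g=(y-\pi(f)(x))^2-(y-f_\rho(x))^2$ with $\|f\|_{\mathcal H_1}\le R$ satisfy Lemma 3 with $b=16M^2$. By Lemma 2 we may take $a=CR^p$.

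For $0<\lambda'\le1$ and $j\ge0$, define $R_j$ by $\lambda'R_j^2=2^j(\lambda')^{-p/2}/|S|$. Apply Lemma 3 with $R=R_j$ and $v=j+3$. The failure probabilities sum to less than $0.1$. Young's inequality gives
$$(R_j^p/|S|)^{2/(2+p)}\le\lambda'R_j^2+(\lambda')^{-p/2}/|S|\le2\lambda'R_j^2,$$
and also $(j+3)/|S|\le3\lambda'R_j^2$. For a given $f$, take the least $j$ with $\|f\|_{\mathcal H_1}\le R_j$. Then
$$\mathbb Eg\le2\mathbb E_Sg+C_1\big\{\lambda'\|f\|_{\mathcal H_1}^2+(\lambda')^{-p/2}/|S|\big\},$$
with $C_1\ge1$ independent of $\lambda'$. Choose $\lambda'=\lambda/C_1$ and use $\mathcal E_S(\pi(f))\le\mathcal E_S(f)$. □

### 4.2. Estimate of the hypothesis error

We first move the centers of a fixed function into $U$. The argument uses norming sets (Jetter, Stöckler, & Ward, 1999). Averaging over the centers of that function avoids the factor $\log N$ that a bound on the fill distance would introduce.

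**Lemma 4.** *Let $f=\sum_ja_jK_{u_j}$ be fixed, $R=|a|_1$ and $t\ge1$. Put $\eta=(t/N)^{s/\tau}$ in the setting of Theorem 1(a), and $\eta=m^{-s/d}$ in that of Theorem 1(b). With probability at least $1-e^{-t}$, there is $h=\sum_{v\in U}b_vK_v$ with*
$$|b|_1\le CR,\qquad\|f-h\|_\infty\le CR\eta.$$

**Proof.** For Theorem 1(b), use the set $V_j$ of Lemma 1 with the largest $j$ such that $C2^{jd}\le m$. If there is no such $j$, then $\eta\ge c$ and $h=0$ suffices. The choice $h=0$ also handles $\tau=\infty$ in Theorem 1(a).

Suppose now that $\tau<\infty$. The set $U$ consists of at least $N/2$ independent inputs. Fix $u\in\mathcal X$ and $0<r\le1$, and rescale by $x\mapsto(x-u)/r$. Let $E$ be the image of $\mathcal X\cap B(u,r)$. For $P\in\Pi$, put $\|P\|=\sup_{B(0,2)}|P|$.

There is $c_0>0$ such that $\sup_E|P|\ge c_0\|P\|$. For $s\le1$ this is clear, since $P$ is constant. For $s>1$ it holds uniformly over subsets of the unit ball of volume at least $c_\tau$. Otherwise a limit of norm-one polynomials would satisfy $\operatorname{vol}\{x\in B(0,1):|P(x)|\le\zeta\}\ge c_\tau$ for all $\zeta>0$, which is impossible for $P\ne0$.

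Choose a constant $\zeta\in(0,1]$ so that $|P(x)-P(x')|\le c_0\|P\|/2$ whenever $x,x'\in B(0,2)$ and $|x-x'|\le2\zeta$. Take a $\zeta$-net in $E$ with at most $(3/\zeta)^d$ points. By $L_\tau$, except with probability $Ce^{-cNr^\tau}$, every net point is within $\zeta$ of a rescaled point of $U$. In that event
$$|P(0)|\le(2/c_0)\max_v|P(v)|\qquad(P\in\Pi),$$
where $v$ ranges over the rescaled points of $U$ in $B(0,2)$. The Hahn–Banach theorem gives weights on these points, of $\ell_1$ norm at most $2/c_0$, that reproduce $P(0)$ for all $P\in\Pi$.

Define
$$Z(u)=\min_{|w|_1\le2/c_0}\Big\|K_u-\sum_{v\in U}w_vK_v\Big\|_\infty.$$
By (4.1), $\mathbb P\{Z(u)>Cr^s\}\le Ce^{-cNr^\tau}$. This also holds for $r>1$, because $Z(u)\le c_s$. Integrating the tail gives $(\mathbb EZ(u)^t)^{1/t}\le C\eta$ for every $u$. By the inequalities of Minkowski and Markov, $\sum_j|a_j|Z(u_j)\le eCR\eta$ with probability at least $1-e^{-t}$. Replace each $K_{u_j}$ by its minimizing combination. □

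For Mercer kernels the remainder $f-h$ can be approximated a second time. We use a ridge solution as an intermediate function, in the manner of Wu and Zhou (2005).

**Proposition 2.** *On the event of Lemma 4, for every block $S$ and every $k\ge1$, there is $h_S=\sum_{v\in U}b'_vK_v$, not depending on the labels, such that*
$$\|f-h_S\|_S^2+k^{-\beta}|b'|_1^2\le CR^2A(k,\eta).$$

**Proof.** In the general case take $h_S=h$. In the Mercer case, (4.2) gives $\|f-h\|_K^2\le CR^2\eta$. On $\mathcal H_K$ let $L=|S|^{-1}\sum_{i\in S}K_{x_i}\otimes K_{x_i}$. Put
$$\xi=k^{-\beta/2},\qquad g=(L+\xi I)^{-1}(f-h),\qquad h_S=h+Lg.$$
The spectral theorem gives
$$\|g\|_S^2=\langle g,Lg\rangle_K\le\frac{\|f-h\|_K^2}{4\xi}\le\frac{CR^2\eta}{\xi}.$$
The function $Lg=|S|^{-1}\sum_{i\in S}g(x_i)K_{x_i}$ has centers in $U$ and coefficients of $\ell_1$ norm at most $\|g\|_S$. Also $f-h_S=\xi g$. The quantity to be bounded is therefore at most $C\xi^2(R^2+\|g\|_S^2)\le CR^2(\xi^2+\eta\xi)$. □

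The next result controls the fit and the coefficients of the greedy iterate together. It adapts the recursion of Barron et al. (2008) and Siegel and Xu (2022), and the volume comparison of Li and Siegel (2024), to the ridge refit. The rank-one updates are familiar from sequential design (Wynn, 1970).

**Proposition 3.** *If $T\ge\lambda^{-1/\beta}$, then every $h=\sum_{v\in U}b_vK_v$ satisfies*
$$\mathcal E_S(f_{S,\lambda})+\lambda\|f_{S,\lambda}\|_{\mathcal H_1}^2\le\mathcal E_S(h)+C\lambda|b|_1^2.$$

**Proof.** Work in $\mathbb R^S$ with the inner product $\langle\cdot,\cdot\rangle_S$. Put
$$\mu=T\lambda,\qquad g_k=K_{u_k},\qquad r_k=y-f_k,\qquad\Gamma_k=I+\mu^{-1}\sum_{i\le k}g_i\otimes g_i.$$
The normal equations read $\alpha_i^{(k)}=\langle r_k,g_i\rangle_S/\mu$, so $r_k=\Gamma_k^{-1}y$. The minimal ridge objective is
$$F_k=\|r_k\|_S^2+\mu|\alpha^{(k)}|_2^2=\langle y,r_k\rangle_S.$$
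The rank-one formulas for inverses and determinants give
$$F_{k-1}-F_k=\frac{\langle r_{k-1},g_k\rangle_S^2}{\mu w_k},\qquad w_k=1+\frac{\langle g_k,\Gamma_{k-1}^{-1}g_k\rangle_S}{\mu}=\frac{\det\Gamma_k}{\det\Gamma_{k-1}}.$$
By the selection rule,
$$F_{k-1}=\langle y-h,r_{k-1}\rangle_S+\langle h,r_{k-1}\rangle_S\le\tfrac12\mathcal E_S(h)+\tfrac12F_{k-1}+|b|_1|\langle r_{k-1},g_k\rangle_S|.$$
Thus $\Delta_k=F_k-\mathcal E_S(h)$ satisfies $\Delta_{k-1}\le2|b|_1|\langle r_{k-1},g_k\rangle_S|$. If $\Delta_T>0$, then all $\Delta_k$ are positive, $b\ne0$, and
$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac{\Delta_{k-1}-\Delta_k}{\Delta_{k-1}^2}\ge\frac1{4\mu|b|_1^2w_k}.$$
Summing and using the arithmetic–geometric mean inequality, we get
$$\Delta_T\le4\lambda|b|_1^2(\det\Gamma_T)^{1/T}.\tag{4.4}$$
This also holds if $\Delta_T\le0$.

It remains to bound the determinant. For $\mathcal I\subset\{1,\dots,T\}$ of size $j\ge1$, let $G_{\mathcal I}$ be the Gram matrix of $(g_i)_{i\in\mathcal I}$. The absolutely convex hull of these vectors has $j$-dimensional volume $2^j\sqrt{\det G_{\mathcal I}}/j!$. By Lemma 2 it is covered by at most $e^j$ balls of radius $Cj^{-\beta/2}$. The unit ball in dimension $j$ has volume at most $(2\pi e/j)^{j/2}$, so $\det G_{\mathcal I}\le(Cj^{1-\beta})^j$.

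Expand in principal minors and use $\binom Tj\le(eT/j)^j$. For a suitable $z=C\lambda^{-1/\beta}$,
$$\det\Gamma_T=\sum_{\mathcal I}\mu^{-|\mathcal I|}\det G_{\mathcal I}\le1+\sum_{j\ge1}\Big(\frac zj\Big)^{\beta j}\le\sum_{j\ge0}\Big(\frac{z^j}{j!}\Big)^\beta\le e^{\beta z}\le e^{CT}.$$
Insert this in (4.4). Finally, $\mu|\alpha^{(T)}|_2^2\ge\lambda|\alpha^{(T)}|_1^2\ge\lambda\|f_{S,\lambda}\|_{\mathcal H_1}^2$. □

### 4.3. Estimate of the learning rate

**Proof of Theorem 1.** Take $\eta$ as in Lemma 4, and let $k$ attain the minimum in $\Phi(\eta)$. The excess risk is at most $4M^2$. We may therefore assume $n\ge2^\beta$, $k\le n$ and $t\le n/4$, since otherwise $t\Phi(\eta)\ge c$.

The grid then contains a $\lambda$ with $k^{-\beta}\le\lambda<2k^{-\beta}$, so $\lambda^{-1/\beta}\le k\le T$. Consider the $B$ blocks for which $t\le B<2t$. Each has size at least $n/(8t)$.

Put $\varepsilon=A(k,\eta)^\theta$. Definition 1, applied at $\varepsilon^{1/q}$, provides a deterministic $f=\sum a_jK_{u_j}$ with
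$$\|f-f_\rho\|_\rho^2\le2c_q\varepsilon,\qquad R=|a|_1\le2c_q\varepsilon^{1-1/q}.$$
Since $1/\theta=2/q-1$, we have $R^2A(k,\eta)\le C\varepsilon$. Let $\Omega$ be the event of Lemma 4 for this $f$. It is determined by the list $X$ of training and unlabeled inputs. On $\Omega$, take $h_S$ from Proposition 2.

Let $\mathcal G_S$ be the event that the conclusion of Proposition 1 holds and $\|f-f_\rho\|_S^2\le20c_q\varepsilon$. It depends only on the examples in $S$, and Markov's inequality gives $\mathbb P(\mathcal G_S)\ge0.8$. On $\Omega$, let $\mathcal G'_S$ be the event
$$\langle y-f_\rho,h_S-f_\rho\rangle_S^2\le10M^2\|h_S-f_\rho\|_S^2/|S|.$$
Chebyshev's inequality gives $\mathbb P(\mathcal G'_S\mid X)\ge0.9$.

If all three events occur, then
$$\mathcal E_S(h_S)-\mathcal E_S(f_\rho)\le2\|h_S-f_\rho\|_S^2+\frac{10M^2}{|S|}\le C\Big(\varepsilon+\frac1{|S|}\Big),$$
and the coefficients of $h_S$ satisfy $\lambda|b'|_1^2\le C\varepsilon$. Propositions 1 and 3 now give
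$$\mathcal E(\pi(f_{S,\lambda}))-\mathcal E(f_\rho)\le C(\varepsilon+k/|S|)\le Ct\Phi(\eta).\tag{4.5}$$

Given $X$, the labels in different blocks are independent. Moreover, $\mathbb P(\mathcal G_S^c\mid X)$ depends only on the inputs in $S$. Hence the probability that $\Omega$ occurs and (4.5) fails for all $B$ blocks is at most
$$\mathbb E\prod_S\{\mathbb P(\mathcal G_S^c\mid X)+0.1\}\le0.3^B\le e^{-t}.$$

The candidates are independent of the validation sample $V$, and the logarithm of their number is at most $C\log n$. Their excess losses $g$ satisfy $|g|\le4M^2$ and $\mathbb Eg^2\le16M^2\mathbb Eg$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$ all of them satisfy
$$|\mathbb Eg-\mathbb E_Vg|\le\tfrac12\mathbb Eg+C(t+\log n)/n.$$
The excess risk of $\hat f$ is then at most three times that of the best candidate, plus $C(t+\log n)/n$. This last term is at most $Ct\Phi(\eta)$, because $\Phi(\eta)\ge n^{-\gamma}$ and $\gamma<1$.

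The total failure probability is at most $4e^{-t}=\delta$. The bound in expectation follows by integrating over $\delta$, since $\Phi((t/N)^{s/\tau})\le t^{2s\theta/\tau}\Phi(N^{-s/\tau})$. □

## 5. Lower bounds

**Proof of Theorem 2.** Put $\eta=0$ for part (a), with $T=\infty$ for its first assertion. Put $\eta=N^{-s/\tau}$ for parts (b) and (c).

Let $k$ be the largest integer not exceeding $T$ with $k/n\le A(k,\eta)^\theta$. The value $1$ qualifies, and $k\le2n$. Write $A=A(k,\eta)$. Then $\Phi(\eta)\le2A^\theta$. By maximality and $A(k,\eta)\le2^\beta A(k+1,\eta)$,
$$k=T\qquad\text{or}\qquad A^\theta\le Ck/n.\tag{5.1}$$
Set $\epsilon^2=c_1A^\theta$, where $c_1$ is a sufficiently small constant. It suffices to prove $\mathcal R\ge c\epsilon^2$.

*The marginal.* Let $Q_0=[0,h]^d$ with $h=\frac12N^{-1/\tau}$, and let $Q_1=[\frac12,1]^d$. For $\tau=\infty$, let $\rho_{\mathcal X}$ be uniform on $Q_1$. For finite $\tau$, let it have density proportional to $|x|^{\tau-d}$ on $\mathcal X$.

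Condition $L_\tau$ holds, because $\mathcal X\cap B(u,r)$ has volume at least $cr^d$ outside $B(0,c'r)$ when $c'$ is small. For finite $\tau$, homogeneity gives $\rho_{\mathcal X}(Q_0)=h^\tau\le1/(2N)$. So in all cases the event $\Omega_0$ that no input falls in $Q_0$ has probability at least $1/2$. On $Q_1$ the density lies between two positive constants.

*The targets.* Labels take the values $\pm M$. Each regression function below agrees almost everywhere with a function $f$ such that
$$|f|\le M/2\ \text{ a.e.},\qquad\|f\|_\rho\le C\epsilon,\qquad\|f\|_{\mathcal H_1}\le C\epsilon A^{-1/2}.\tag{5.2}$$
This implies Definition 1 with $c_q=1$, since for small $c_1$
$$D(\lambda)\le C\min\{\epsilon^2,\lambda\epsilon A^{-1/2}\}\le C\epsilon^{2-q}A^{-q/2}\lambda^q=Cc_1^{1-q/2}\lambda^q\le\lambda^q.$$

*The bumps.* Fix a smooth $0\le\phi\le1$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\chi(x)=\phi(x/h)$, and choose $u_0$ with $\chi(u_0)=1$.

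Let $J$ be a power of $2^d$ with $C_0k\le J<2^dC_0k$, where $C_0$ is a large absolute constant. Divide $Q_1$ into $J$ equal cubes, carrying rescaled copies $\phi_1,\dots,\phi_J$ of $\phi$. The central half-size cube $E_a$, on which $\phi_a=1$, has mass at least $c/J$. For $\sigma\in\{\pm1\}^J$, put $\psi_\sigma=\sum_a\sigma_a\phi_a$.

We check smoothness by the following fact. If $0<w\le1$ and the derivatives of a function of each order $i\le\ell+1$ are bounded by $Cw^{s-i}$, then its $C^s$ norm is bounded independently of $w$. In every construction below, the atom centered at the origin is $K_0\equiv2$.

**Case 1: $A\le2k^{-\beta}$.** This includes part (a). Let $W$ be the $J\times J$ symmetric Sylvester–Hadamard matrix in the general case, and the identity in the Mercer case. Define
$$K(u,x)=2+J^{-s/d}\sum_{a,b}W_{ab}\phi_a(u)\phi_b(x).$$
This kernel is admissible. For $u_a\in E_a$,
$$\epsilon\psi_\sigma=\epsilon J^{s/d}\sum_a(W^{-1}\sigma)_a(K_{u_a}-K_0).$$
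The norm $|W^{-1}\sigma|_1$ is at most $\sqrt J$ in the general case and equals $J$ in the Mercer case. Hence $\|\epsilon\psi_\sigma\|_{\mathcal H_1}\le2\epsilon J^{\beta/2}$, and the targets $\epsilon\psi_\sigma$ satisfy (5.2). Condition on $\Omega_0$ and consider the two alternatives in (5.1).

(i) Suppose $A^\theta\le Ck/n$. The data laws for sign vectors differing in one place have Kullback–Leibler divergence at most $Cn\epsilon^2/J\le Cc_1\le1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\sigma$ then makes at least $J/4$ errors in expectation for some $\sigma$. Estimate $\sigma_a$ by the sign of the $\rho_{\mathcal X}$-mean of the output on $E_a$. Each error contributes at least $\epsilon^2\rho_{\mathcal X}(E_a)$ to the excess risk. Thus $\mathcal R\ge c\epsilon^2$.

(ii) Suppose $k=T$. A $T$-term expansion is constant on each $E_a$. Its vector of values lies in the span of the all-ones vector and $T$ rows of $W$. The positivity sets of a linear space of dimension at most $T+1$ have VC dimension at most $T+1$. By Sauer's lemma, the number of possible sign vectors, counting zero as negative, is at most
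$$\binom JT\Big(\frac{eJ}{T+1}\Big)^{T+1}\le e^{J/16}$$
when $C_0$ is large. By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of $\{\pm1\}^J$. So some $\sigma$ differs from every possible sign vector in at least $J/4$ places. Truncation preserves signs, and again $\mathcal R\ge c\epsilon^2$.

**Case 2: general kernels and $A>2k^{-\beta}$.** Here $A\le2\eta^2$. Let $\psi(x)$ be the sine of the first coordinate of $x$, and set
$$K(u,x)=2+\eta\chi(u)\psi(x),\qquad f=\epsilon\psi=(\epsilon/\eta)(K_{u_0}-K_0).$$
The kernel is admissible because $\eta=(2h)^s$, and (5.2) holds. On $\Omega_0$ every available atom is constant. The excess risk is then at least $\epsilon^2\operatorname{Var}_{\rho_{\mathcal X}}(\psi)\ge c\epsilon^2$.

**Case 3: Mercer kernels and $A>2k^{-\beta}$.** Here $\eta>k^{-\beta/2}$, and $\omega:=(\eta J^{-\beta/2})^{1/2}\asymp A^{1/2}$. Define
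$$\Lambda_\sigma(x)=J^{-s/(2d)}(\phi_a(x))_{a\le J}+\sqrt{\eta/J}\,\chi(x)\sigma\in\mathbb R^J$$
and the Mercer kernel $K^\sigma(u,x)=2+\Lambda_\sigma(u)\cdot\Lambda_\sigma(x)$. Expanding,
$$K^\sigma(u,x)=2+J^{-s/d}\sum_a\phi_a(u)\phi_a(x)+\omega\{\chi(u)\psi_\sigma(x)+\psi_\sigma(u)\chi(x)\}+\eta\chi(u)\chi(x).$$
The nonconstant terms have disjoint supports, so $1\le K^\sigma\le3$. We have $\omega\le\eta=(2h)^s$. Since $J\le CN$, we also have $\eta\le CJ^{-s/\tau}$, so the first condition in (3.2) gives $\omega\le CJ^{-s/d}$. Hence $K^\sigma$ has bounded $C^s$ norm.

Take the targets
$$f_\sigma=(\epsilon/\omega)(K^\sigma_{u_0}-K^\sigma_0)=\epsilon\psi_\sigma+(\epsilon\eta/\omega)\chi.$$
They satisfy the last bound in (5.2). If $\tau=\infty$, then $\chi=0$ almost everywhere and the other two bounds follow. Otherwise, $1-\theta=(1-q)(1+\theta)$ and (3.2) give
$$(\epsilon\eta/\omega)^2\le Cc_1\big(\eta J^{(1-q)\beta/2}\big)^{1+\theta}\le Cc_1.$$
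The term in $\chi$ is then bounded by $M/2$, and its squared $L^2$ norm is at most $Cc_1/N\le Cc_1k/n\le C\epsilon^2$. So (5.2) holds.

On $\Omega_0$, neither the Gram matrix nor the restrictions of the available atoms to $Q_1$ depend on $\sigma$. They coincide with those of Case 1 for $W=I$, and so do the conditional data laws. Arguments (i) and (ii) therefore apply to any Gram-based $T$-term estimator and give $\mathcal R\ge c\epsilon^2$. □

**Remark.** Take the construction of Case 2 with $\tau=\infty$ and a fixed small $\epsilon$. This is a single pair $(K,\rho)$ with $K\in C^\infty$, $1\le K\le3$ and $f_\rho\in\mathcal H_1$. It meets the hypotheses of Theorem 1 in Chen et al. (2013) with $s=q=1$. Yet every expansion centered at the data is almost surely constant, so its excess risk stays bounded away from zero. For general kernels, some coverage condition or a supply of fixed centers is therefore unavoidable.

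## 6. Conclusion and discussion

For general $C^s$ kernels, the optimal worst-case error of $T$-term expansions centered at the data has order
$$n^{-\theta\beta/(1+\theta\beta)}+(n+m)^{-2s\theta/\tau}+T^{-\theta\beta}.$$
One greedy procedure attains it without knowing $s$, $q$ or $\tau$. For Mercer kernels the same procedure benefits from a value of $\beta$ larger by one. The following questions are left open.

1. **The Mercer case outside (3.2).** There our bounds are shown to match only when $\Phi(N^{-s/\tau})\asymp\Phi(0)$, for example under (3.3).
2. **The unpenalized refit.** Our proof needs the ridge term to control the coefficients. We do not know whether the ordinary orthogonal greedy algorithm with early stopping attains the same rates without logarithms.
3. **Individual kernels.** The kernels in Theorem 2 depend on $n,m,T$ within a fixed smoothness class. A particular kernel may allow faster learning.

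## References

Barron, A. R., Cohen, A., Dahmen, W., & DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, 36, 64–94.

Berná, P. M., Falcó, A., & Mondéjar, D. (2026). Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812.

Carl, B. (1981). Entropy numbers, s-numbers, and eigenvalue problems. *Journal of Functional Analysis*, 41, 290–306.

Chen, H., Zhou, Y., Tang, Y. Y., Li, L., & Pan, Z. (2013). Convergence rate of the semi-supervised greedy algorithm. *Neural Networks*, 44, 44–50.

Haussler, D., Kearns, M., Littlestone, N., & Warmuth, M. K. (1991). Equivalence of models for polynomial learnability. *Information and Computation*, 95, 129–161.

Jetter, K., Stöckler, J., & Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68, 733–747.

Kühn, T. (1987). Eigenvalues of integral operators with smooth positive definite kernels. *Archiv der Mathematik*, 49, 525–534.

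Li, W., Liu, F., & Shi, L. (2026). Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468.

Li, Y., & Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 34. arXiv:2304.13332.

Li, Y., & Zhang, G. (2026). Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. arXiv:2612.28766.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Shi, L., Feng, Y. L., & Zhou, D. X. (2011). Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces. *Applied and Computational Harmonic Analysis*, 31, 286–302.

Shi, L., Huang, X., Feng, Y., & Suykens, J. A. K. (2019). Sparse kernel regression with coefficient-based $\ell_q$-regularization. *Journal of Machine Learning Research*, 20(161), 1–44.

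Siegel, J. W., & Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68, 3354–3361.

Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 481–537.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wu, Q., Ying, Y., & Zhou, D. X. (2007). Multi-kernel regularized classifiers. *Journal of Complexity*, 23, 108–134.

Wu, Q., & Zhou, D. X. (2005). SVM soft margin classifiers: linear programming versus quadratic programming. *Neural Computation*, 17, 1160–1187.

Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41, 1655–1664.

Xiao, Q. W., & Zhou, D. X. (2010). Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer. *Taiwanese Journal of Mathematics*, 14, 1821–1836.

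Xu, L., Lin, S., Zeng, J., Liu, X., & Xu, Z. (2016). Greedy criterion in orthogonal greedy learning. arXiv:1604.05993.
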